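# A Zero–One Law for the Hard-Limited Output Error Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the output error LMS algorithm identifies an autoregression with a hard limiter in its feedback loop. Bucklew and Kurtz used the second order case as an example of a mixed time scale algorithm and observed convergence in a simulation. We give an exact criterion for that case. There is an explicit number \(R\), the mean size of an error burst times a feedback coefficient, such that the estimates converge to the true parameter with probability one if \(R\le1\) and with probability zero if \(R>1\). The input distribution enters only through two values of its distribution function. Failure occurs even though the associated linear system is strictly positive real. For systems of arbitrary order we prove global convergence, without projection, under a condition that does not depend on the order. For uniform inputs this condition is within a factor \(0.78\) of the best possible bound on the \(\ell^1\) norm of the taps.

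## 1 Introduction

An output error algorithm runs a model of an unknown system on the same input as the system, and corrects the model when the two outputs differ. For a hard-limited autoregression of order \(d\), the equations are
\[
z_{k+1}=\operatorname{sgn}(a^T\phi_k+y_{k+1}),\qquad \phi_k=(z_k,\dots,z_{k-d+1})^T, \tag{1}
\]
\[
\hat z_{k+1}=\operatorname{sgn}(W_k^T\hat\phi_k+y_{k+1}),\qquad \hat\phi_k=(\hat z_k,\dots,\hat z_{k-d+1})^T, \tag{2}
\]
\[
W_{k+1}=W_k+\mu_k\hat\phi_k e_{k+1},\qquad e_k=z_k-\hat z_k. \tag{3}
\]
Here \(\{y_k\}\) is an i.i.d. input, \(a\) is unknown, and \(\mu_k\) is a small gain. Bucklew and Kurtz [4, Example 2] illustrate their averaging theorem with the case \(d=2\). (Their second tap carries a delayed time index, which does not affect the averaged equation.) They take \(a=(0.45,0.3)\) and inputs uniform on \([-1.5,1.5]\), and observe convergence to \(a\). Our question is for which systems and inputs this happens.

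Linear theory suggests that it always should. When a uniform input is large enough to overcome the feedback, the conditional mean of (1) is a linear autoregression. Its denominator is strictly positive real, which is the classical convergence condition for output error schemes [6, 11]. Nevertheless, if \(1.5\) is replaced by \(1.3\) above, the probability of converging to \(a\) becomes zero. The reason is that a small parameter error makes output errors rare without making them small. Each one can start a burst of further errors, and the corrections made during the burst can outweigh the correction that began it.

Several lines of work are close to this problem. Markov chain descriptions of error bursts come from decision feedback equalization [5]. Adaptive equalizers with error propagation are studied in [7, 8], and [8] exhibits undesirable local minima of blind algorithms. Convergence theorems for identification from binary observations, such as [15], use regressors supplied by the data, whereas (3) uses the model's own outputs. Results on recurrent learning [9, 12] treat gradient algorithms for smooth systems. The classical theorems on avoiding unstable equilibria [3, 13] require a differentiable mean field and noise that persists at the equilibrium, and both requirements fail here. One-sided equilibria and vanishing noise are studied for scalar recursions in [14] and [10], respectively. We know of no earlier convergence or nonconvergence theorem for (1)–(3).

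Section 2 states the results and analyzes the frozen state process. Section 3 gives examples, and Section 4 describes what remains open. The appendix passes from the frozen process to the algorithm.

## 2 Development

We write \(|\cdot|\) for the Euclidean norm and \(t^\pm=\max(\pm t,0)\). The positive constants \(c,C\) may change from line to line. Initial conditions are deterministic. We assume the following throughout.

**A1)** The \(y_k\) are i.i.d. with a bounded even density that is continuous and positive on \((-B,B)\) and zero elsewhere, where \(0<B\le\infty\).

**A2)** \(A:=\|a\|_1<B\).

**A3)** The gains are positive and nonincreasing, \(\sum\mu_k^2<\infty\), and \(1/\mu_{k+1}-1/\mu_k\to0\).

A3 implies \(\sum\mu_k=\infty\), and it allows power law gains with any exponent strictly between \(1/2\) and \(1\). Define
\[
s(t)=E\operatorname{sgn}(t+y_1),\qquad \alpha=s(A)=P(|y_1|\le A)<1 .
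\]
The function \(s\) is odd and Lipschitz, and \(s'>0\) on \((-B,B)\).

The fast state is \(U_k=(\phi_k,\hat\phi_k)\), and \(\mathcal F_k\) denotes its history. Freezing \(W_k=w\) gives a finite Markov chain whose transition matrix \(T_w\) is Lipschitz in \(w\). Put
\[
\delta=w-a,\qquad v_k=w^T\hat\phi_k,\qquad m_k=s(a^T\phi_k)-s(v_k).
\]
Because the outputs are binary and share their input,
\[
P(e_{k+1}=\pm2\mid\mathcal F_k)=m_k^\pm/2,\qquad e_k=-|e_k|\hat z_k. \tag{4}
\]
We split \(m_k\) into a part due to the parameter error and a part due to past output errors:
\[
m_k=x_k+u_k,\qquad x_k=s(a^T\hat\phi_k)-s(v_k),\qquad u_k=s(a^T\phi_k)-s(a^T\hat\phi_k). \tag{5}
\]

Expectations for the frozen chain are always taken in a stationary regime. Set
\[
G=E[\hat\phi_km_k],\qquad X=E[\hat\phi_kx_k],\qquad \varepsilon=E|e_k|=E|m_k|.
\]
If \(x_k=0\) almost surely, then \(|s(v_k)|\le\alpha\), so every value of \(\hat\phi_k\) has positive probability, and hence \(w=a\). Since \(\varepsilon=0\) forces \(m_k=u_k=0\), we have
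\[
E|x_k|>0\quad\text{and}\quad\varepsilon>0\qquad\text{whenever }w\ne a. \tag{6}
\]

If \(\|w\|_1<B\), then \(d\) large positive inputs take every state to the all-ones state. The stationary distribution \(\pi_w\) is then unique and locally Lipschitz in \(w\), and we write \(G=G(w)\). For general \(w\), let \(\mathcal G(w)\) be the set of values of \(G\) over all stationary distributions. A *trajectory* is an absolutely continuous solution of
\[
\dot w\in\mathcal G(w). \tag{7}
\]
By [4, Theorem 2.1 and Lemma 2.2], the small gain limits of the constant gain algorithm are trajectories.

### 2.1 Limit Theorems

We say that the algorithm *identifies* \(a\) if every trajectory tends to \(a\) and, for all gains satisfying A3 and all initial conditions, \(W_k\to a\) almost surely. It *misses* \(a\) if, for all such gains, all \(U_0\), and all \(W_0\) outside a countable set, \(P(W_k\to a)=0\). The exceptional set allows for landing exactly on \(a\) after finitely many steps.

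The system has a *linear mean* if, for some vector \((p_1,\dots,p_d)\),
\[
s(a^T\phi)=\sum_jp_j\phi^{(j)}\qquad\text{for all }\phi=(\phi^{(1)},\dots,\phi^{(d)})\in\{-1,1\}^d .
\]
In that case \(\sum_j|p_j|=\alpha\) and \(u_k=\sum_jp_je_{k+1-j}\). For uniform inputs every system has a linear mean, with \(p_j=a_j/B\). For arbitrary inputs, so does every system with at most two nonzero taps. In particular, for \(d=2\),
\[
p_1\pm p_2=s(a_1\pm a_2).
\]

For a system with linear mean, define the *burst chain* \(\iota_k\in\{0,\pm1\}\) by \(\iota_0=1\), \(\iota_k=0\) for \(k<0\), and
\[
P(\iota_{k+1}=\pm1\mid \iota_k,\iota_{k-1},\dots)=\Big(\sum_jp_j\iota_{k+1-j}\Big)^\pm .
\]
By (4), this is the evolution of \(e_k/2\) after an isolated error when \(w=a\). The mean burst size \(N=E\sum_{k\ge0}|\iota_k|\) is at most \(1/(1-\alpha)\), with equality if all \(p_j\ge0\).

Let \(h\) be the impulse response, so that \(h_0=1\), \(h_l=0\) for \(l<0\), and \(h_l=\sum_jp_jh_{l-j}\) for \(l\geq1\). Define
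\[
\beta_i=\sum_{j=i}^dp_jh_{j-i},\qquad R=N\max_i|\beta_i|.
\]
For \(d=2\), write \(p=|p_1|\) and \(b=|p_2|\). Lemma 2.1 will show that
\[
R=N\max\{p(1+p_2),\,b\},\qquad
N=\begin{cases}
\dfrac1{1-p-b},&p_2\ge0,\\[2mm]
\dfrac{1+b}{(1-b)(1-p+b)},&p_2<0,\ b\le p,\\[2mm]
\dfrac{(1+b)(1-b+p)}{(1-b)(1-b^2+p^2)},&p_2<0,\ b>p.
\end{cases} \tag{8}
\]

**Theorem 2.1:** *Let \(d=2\). If \(R\le1\), the algorithm identifies \(a\). If \(R>1\), it misses \(a\), and (7) has an equilibrium other than \(a\).*

For the next theorem let \(L=\sup s'\) and \(\kappa=L/\min_{|t|\le A}s'(t)\).

**Theorem 2.2:** *Let \(d\ge1\) be arbitrary.*

*(a) The algorithm identifies \(a\) whenever*
\[
LA\left(1+\sqrt{(1+\kappa)/2}\right)<\sqrt{1-\alpha}. \tag{9}
\]
*(b) If the system has a linear mean and \(R>1\), the algorithm misses \(a\).*

*(c) If the input is uniform and \(A<B/2\), then \(a\) is the only equilibrium with \(\|w\|_1<B\). The constant \(1/2\) cannot be increased for any \(d\).*

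Both theorems are proved in the appendix from the lemmas of Section 2.2.

**Remark 1:** Let \(M\) be the median of \(|y_1|\). Let \(A_d\) be the largest number such that every system of order \(d\) with \(\|a\|_1<A_d\) is identified. The system \((A,0,\dots,0)\) has \(R=\alpha/(1-\alpha)\), so \(A_d\le M\). For \(d=2\) we always have \(R\le\alpha/(1-\alpha)\). Thus \(A_2=M\) for every input satisfying A1.

**Remark 2:** Since \(\sum|p_j|<1\), the polynomial \(1-\sum_jp_j\zeta^j\) has positive real part on the closed unit disc. Every failure in these theorems therefore occurs in a strictly positive real system.

**Remark 3:** The algorithm is not projected. In particular, it may start where the model ignores a bounded input and the frozen chain has several stationary distributions.

### 2.2 The Frozen State Process

When \(d=2\), multiplying \(z_k,\hat z_k,y_k\) by \((-1)^k\) changes the signs of the first coordinates of \(a\) and \(W_k\) and preserves (1)–(3). It also preserves \(N\) and \(R\). In all arguments for \(d=2\) we therefore assume \(a_1\ge0\), so that \(p_1=p\). We also write
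\[
w_\pm=w_1\pm w_2,\qquad q_1\pm q_2=s(w_\pm),\qquad t_k=\hat z_k\hat z_{k-1}.
\]
Then \(v_k=\hat z_kw_{t_k}\), \(s(v_k)=q_1\hat z_k+q_2\hat z_{k-1}\), and
\[
E[t_{k+1}\mid\mathcal F_k]=s(w_{t_k}). \tag{10}
\]

#### 2.2.1 The Error Rate

**Lemma 2.1** *(a) For a system with linear mean, \(\varepsilon=NE|x_k|+O(|\delta|^2)\) as \(\delta\to0\).*

*(b) If \(d=2\), then (8) holds, and \(\varepsilon\le NE|x_k|\) for \(\|w\|_1<B\). This inequality is strict if \(w\ne a\), \(p_2\ne0\), and \(p_2\hat z_{k-1}x_k\ge0\) almost surely.*

**Proof.** Let \(\Phi(\mathbf i)\) be the mean number of future nonzero terms of the burst chain when its last \(d\) terms are \(\mathbf i\), listed most recent first. This function is finite and even. For \(\mathbf j\in\{0,\pm1\}^{d-1}\), put
\[
c_\pm(\mathbf j)=1+\Phi(\pm1,\mathbf j)-\Phi(0,\mathbf j),\qquad
\Psi_{\mathbf j}(t)=c_+(\mathbf j)t^++c_-(\mathbf j)t^- .
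\]
In particular \(\Psi_{\mathbf 0}(t)=N|t|\).

Let \(\mathbf i_k=(\phi_k-\hat\phi_k)/2\), and let \(\mathbf j_k\) consist of its first \(d-1\) entries. One step of the burst chain and one step of (4) give, respectively,
\[
\Phi(\mathbf i_k)=\Phi(0,\mathbf j_k)+\tfrac12\Psi_{\mathbf j_k}(u_k),
\]
\[
E\big[\tfrac12|e_{k+1}|+\Phi(\mathbf i_{k+1})\mid\mathcal F_k\big]=\Phi(0,\mathbf j_k)+\tfrac12\Psi_{\mathbf j_k}(u_k+x_k).
\]
Subtracting and using stationarity,
\[
\varepsilon=E\big[\Psi_{\mathbf j_k}(u_k+x_k)-\Psi_{\mathbf j_k}(u_k)\big]. \tag{11}
\]
The integrand equals \(N|x_k|\) when \(\mathbf i_k=0\), and it is always \(O(|\delta|)\). By (5), \(\varepsilon\le E|x_k|+\alpha\varepsilon\), so \(P(\mathbf i_k\ne0)\le d\varepsilon/2=O(|\delta|)\). This proves (a).

Now let \(d=2\). Every run of consecutive errors ends in a state \((0,\pm1)\), and \(\Phi(0,1)=\Phi(0,-1)\). Hence, for \(j\ne0\), \(c_\pm(j)\) is the mean remaining length of the run from the state \((\pm1,j)\), counting the present error. If \(p_2\ge0\), this is at most \(1/(1-\alpha)=N\).

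If \(p_2<0\), denote this mean by \(\lambda_=\) or \(\lambda_\ne\) according as the two signs agree or differ. Then
\[
\lambda_==1+(p-b)^+\lambda_=+(b-p)^+\lambda_\ne,\qquad
\lambda_\ne=1+(p+b)\lambda_=,\qquad N=1+p\lambda_=+bN .
\]
Solving gives (8), together with
\[
(\lambda_=,\lambda_\ne)=\frac{(1,\ 1+2b)}{1-p+b}\quad(b\le p),\qquad
(\lambda_=,\lambda_\ne)=\frac{(1+b-p,\ 1+b+p)}{1-b^2+p^2}\quad(b>p).
\]
In both cases \(\lambda_=\le\lambda_\ne\le N\). Thus every \(\Psi_j\) is \(N\)-Lipschitz, and (11) gives \(\varepsilon\le NE|x_k|\).

For strictness, consider the event \(\{e_k=0,\ e_{k-1}\ne0,\ x_k\ne0\}\). It has positive probability. Indeed, errors occur by (6), a large next input produces \(e_k=0\) with either value of \(t_k\), and \(x_k\neq0\) for at least one of those values. On this event \(u_k=-2p_2\hat z_{k-1}\) and \(x_k\) have opposite signs. The integrand in (11) is therefore \(N(|u_k+x_k|-|u_k|)<N|x_k|\). □

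#### 2.2.2 The Drift Near the True Parameter

Suppose the system has a linear mean, and put \(g(l)=E[e_k\hat z_{k+l}]\). Equations (4) and (5) give
\[
g(0)=-\varepsilon,\qquad g(-i)=G_i=X_i+\sum_jp_jg(j-i),\quad 1\le i\le d. \tag{12}
\]
For \(d=2\) we also have \(g(1)=-q_1\varepsilon+q_2G_1\), and hence
\[
(1-p_2q_2)G_1=X_1-(p_1+p_2q_1)\varepsilon,\qquad G_2-p_1G_1=X_2-p_2\varepsilon. \tag{13}
\]

The next lemma says that when \(R>1\), one component of the drift has the same sign on all sides of \(a\).

**Lemma 2.2** *If the system has a linear mean and \(R>1\), there is a vector \(\ell\) such that \(\ell^TG(w)\le-c|w-a|\) in a neighborhood of \(a\).*

**Proof.** For \(l\ge1\), conditioning on \(\mathcal F_{k+l-1}\) gives
\[
g(l)=\sum_jp_jg(l-j)-E[e_kx_{k+l-1}].
\]
The last term is \(O(\varepsilon|\delta|)=O(|\delta|^2)\). By induction, for \(-d\le l<d\), the quantity \(g(l)+\varepsilon h_l\) equals a fixed linear function of \(G\) up to \(O(|\delta|^2)\). Substituting in (12), we obtain a constant matrix \(K\) with
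\[
KG(w)=X-\varepsilon\beta+O(|\delta|^2).
\]
Choose \(i\) with \(N|\beta_i|=R\), and let \(\ell^T\) be \(\operatorname{sgn}(\beta_i)\) times row \(i\) of \(K\). Since \(|X_i|\le E|x_k|\), Lemma 2.1(a) gives
\[
\ell^TG(w)\le(1-R)E|x_k|+O(|\delta|^2).
\]
Near \(a\), every value of \(\hat\phi_k\) has probability bounded below. Since \(s'>0\), it follows that \(E|x_k|\ge c|\delta|\). □

#### 2.2.3 The Global Drift in Second Order

Let \(\sigma=1\) if \(a_2\ge0\) and \(\sigma=-1\) otherwise. On the square \(D=\{\|w\|_1\le A\}=\{|w_\pm|\le A\}\) we have \(\delta_1+\sigma\delta_2\le0\). Consequently \(D\) is the union of
\[
S_1=\{w\in D:\delta_1\le-|\delta_2|\},\qquad S_2=\{w\in D:\sigma\delta_2\le-|\delta_1|\}.
\]

**Lemma 2.3** *Let \(d=2\) and \(R\le1\). Then \(G_1>0\) on \(S_1\setminus\{a\}\), and \(\sigma(G_2-p_1G_1)>0\) on \(S_2\setminus\{a\}\).*

**Proof.** We may assume \(A>0\). Note that \(x_k\) has the sign of \(-\delta^T\hat\phi_k\).

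On \(S_2\setminus\{a\}\) we have \(\sigma\hat z_{k-1}x_k\ge0\), so (13) gives
\[
\sigma(G_2-p_1G_1)=E|x_k|-b\varepsilon.
\]
This is positive by (6) if \(b=0\). Otherwise it is positive by \(Nb\le1\) and the strict form of Lemma 2.1(b).

On \(S_1\setminus\{a\}\), the numbers \(\gamma_\pm=(s(a_\pm)-s(w_\pm))/2\) are nonnegative and not both zero. Moreover,
\[
x_k=2\gamma_{t_k}\hat z_k,\qquad X_1=E|x_k|,\qquad q_1=p-\gamma_+-\gamma_-<p.
\]
If \(p_2>0\), then
\[
(p+p_2q_1)\varepsilon<p(1+p_2)\varepsilon\le RE|x_k|\le X_1,
\]
and (13) gives \(G_1>0\).

It remains to treat \(p_2=-b\le0\). The set \(S_1\) is a possibly degenerate rectangle with \(a\) as a corner, so \(S_1\setminus\{a\}\) is connected. At the opposite corner \(w_+=w_-=-A\) we have \(\hat z_km_k\ge0\), and so \(G_1\ge0\). It therefore suffices to show that \(G_1\) has no zero on \(S_1\setminus\{a\}\).

Suppose \(G_1=0\) at such a point. Let \(I_k=|e_k|/2\), and write \(\langle Y;F\rangle=E[Y1_F]/EI_k\) and \(\langle Y\rangle=EY/EI_k\). Define
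\[
n_k=-\tfrac12\hat z_km_k=pI_k-bt_kI_{k-1}-\gamma_{t_k}.
\]
By (4), \(P(I_{k+1}=1,\ t_{k+1}=\pm1\mid\mathcal F_k)=n_k^\pm\). Since \(En_k=-G_1/2=0\),
\[
\langle n_k^+\rangle=\langle I_k;t_k=1\rangle=\langle I_k;t_k=-1\rangle=\tfrac12. \tag{14}
\]
Put \(r=p-\gamma_+\). From \(s(w_\pm)\ge-\alpha=-(p+b)\) we get \(0\le r\le p\) and \(0\le\gamma_-\le\alpha\). Also \(1-r\ge1-p>b\). By (10) and (14),
\[
\langle I_{k-1};t_k=-1\rangle=\tfrac12(1-q_1)=\tfrac12(1-r+\gamma_-). \tag{15}
\]

We estimate \(\langle n_k^+\rangle\) separately for the two values of \(t_k\). On \(\{t_k=-1\}\), the bound \(0\le pI_k+bI_{k-1}\le\alpha\) gives \(n_k^+\le(1-\gamma_-/\alpha)(pI_k+bI_{k-1})\). Hence
\[
2\langle n_k^+;t_k=-1\rangle\le(1-\gamma_-/\alpha)\big(p+b(1-r)+b\gamma_-\big)\le p+b(1-r). \tag{16}
\]
The last inequality holds because \(p+b(1-r)>b\alpha\), and it is strict if \(\gamma_->0\).

On \(\{t_k=1\}\) we have \(n_k^+=I_k(r-bI_{k-1})^+\). Thus
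\[
2\langle n_k^+;t_k=1\rangle=(r-b)^++2\min(r,b)\,\langle I_k(1-I_{k-1});t_k=1\rangle.
\]
Shifting time by one step, and using (15) and \(1-r>b\),
\[
2\langle I_k(1-I_{k-1});t_k=1\rangle=2\langle(1-I_k)n_k^+\rangle
\le(b-\gamma_-)^+(1-r+\gamma_-)\le b(1-r).
\]
Combining these estimates with (14) and (16),
\[
1\le\Theta(r):=p+b(1-r)+(r-b)^++b(1-r)\min(r,b), \tag{17}
\]
with strict inequality if \(\gamma_->0\).

For \(r\le b\) we have \(\Theta(r)=p+b(1-r^2)<1\). Therefore \(b<r\le p\). In this case (8) and \(R\le1\) imply \(p(2+b)\le1+b\), so
\[
\Theta(p)=b^2+p(1-b)(2+b)\le1.
\]
The function \(\Theta\) is affine on \([b,p]\) and \(\Theta(b)<1\), so (17) forces \(r=p\). Then \(\gamma_+=0\), hence \(\gamma_->0\), and (17) is strict. This is a contradiction. □

#### 2.2.4 The Global Drift in Arbitrary Order

A direct energy estimate is not available near \(a\), because \(Ee_k^2\) is of order \(|\delta|\) while \(Ex_k^2\) is of order \(|\delta|^2\). Conditioning on the output of the model removes this mismatch.

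**Lemma 2.4** *Under (9), \((w-a)^TG<0\) for every \(w\ne a\) and every \(G\in\mathcal G(w)\).*

**Proof.** Extend the stationary chain to all integer times, and let \(\|\cdot\|\) denote the \(L^2\) norm. With \(\mathcal H_k\) the \(\sigma\)-algebra generated by \(\{\hat z_j:j\le k\}\), define
\[
\bar m_k=E[m_k\mid\mathcal H_k],\qquad \tilde e_k=E[\,|e_k|\mid\mathcal H_k],\qquad \tilde u_k=E[\,|u_k|\mid\mathcal H_k].
\]
Given \(\mathcal F_j\), the law of the future of \(\hat z\) depends only on \(\hat\phi_j\). Therefore \(E[\,|e_j|\mid\mathcal H_k]=\tilde e_j\) for \(j\le k\). Since \(|u_k|\le L\sum_j|a_j||e_{k+1-j}|\), it follows that
\[
\|\tilde u\|\le LA\|\tilde e\|. \tag{18}
\]

The event \(\hat z_{k+1}=\mp1\) has conditional probability \((1\mp s(v_k))/2\). By (4), on this event
\[
\tilde e_{k+1}=\frac{2E[m_k^\pm\mid\mathcal H_k]}{1\mp s(v_k)} .
\]
Whenever the numerator is positive, the denominator is at least \(1-\alpha\). Consequently
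\[
(1-\alpha)\|\tilde e\|^2\le2\sum_\pm\big\|E[m_k^\pm\mid\mathcal H_k]\big\|^2
=\|\bar m\|^2+\big\|E[\,|m_k|\mid\mathcal H_k]\big\|^2 .
\]
Put \(\Lambda=(\|\bar m\|^2+\|x\|^2)^{1/2}\), which is positive by (6). The variable \(x_k\) is \(\mathcal H_k\)-measurable, so the last conditional expectation is at most \(|x_k|+\tilde u_k\). Hence \(\sqrt{1-\alpha}\,\|\tilde e\|\le\Lambda+\|\tilde u\|\). With (18), this gives
\[
\|\tilde u\|\le\theta\Lambda,\qquad\theta=\frac{LA}{\sqrt{1-\alpha}-LA}. \tag{19}
\]

We next claim that
\[
-L\,\bar m_k\,\delta^T\hat\phi_k\ge\bar m_kx_k-\tfrac14(\kappa-1)\tilde u_k^2. \tag{20}
\]
The quantity \(-L\delta^T\hat\phi_k\) has the same sign as \(x_k\) and at least its modulus. This proves (20) when \(\bar m_kx_k\ge0\). If \(\bar m_kx_k<0\), then \(|v_k|\le A\), since otherwise \(m_k\) and \(x_k\) both have the sign of \(-v_k\). Thus \(L|\delta^T\hat\phi_k|\le\kappa|x_k|\), and the left side of (20) is at least \(\kappa\bar m_kx_k\). The claim follows from \(\bar m_kx_k\ge-(\bar m_k-x_k)^2/4\ge-\tilde u_k^2/4\).

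Finally, \(2E[\bar m_kx_k]=\Lambda^2-\|\bar m-x\|^2\ge\Lambda^2-\|\tilde u\|^2\). Taking expectations in (20) and using (19),
\[
-2L\,\delta^TG\ge\Big(1-\frac{1+\kappa}2\,\theta^2\Big)\Lambda^2 .
\]
The right side is positive by (9). □

**Lemma 2.5** *Suppose the input is uniform, \(A<B/2\), \(\|w\|_1<B\), and \(G(w)=0\). Then \(w=a\).*

**Proof.** Rescale so that \(B=1\). The variables \(\xi_k=\hat z_k-w^T\hat\phi_{k-1}\) are martingale differences with variance \(\nu>0\). Consider the two sequences \(g(l)\) and \(-\varepsilon\nu^{-1}E[\xi_k\hat z_{k+l}]\). Both vanish for \(-d\le l<0\), both equal \(-\varepsilon\) at \(l=0\), and both obey the linear recursion with coefficients \(w\) for \(l\ge1\). They therefore agree for \(l\ge-d\).

Let \(\Pi\) be the orthogonal projection in \(L^2\) onto the span of the entries of \(\hat\phi_k\). Since \(x_k\) lies in this span, (12) gives
\[
x_k=\varepsilon\nu^{-1}\sum_ja_j\,\Pi\xi_{k+1-j}.
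\]
By the Yule–Walker equations, \(\hat z_n-\sum_iw_i\hat z_{n+i}\) is orthogonal to \(\hat z_l\) for every \(l>n\). Thus \(\Pi\hat z_n=\sum_iw_i\Pi\hat z_{n+i}\) for \(n\le k-d\). Downward induction shows that \(|\Pi\hat z_n|\le1\) for all \(n\le k\).

For \(k-d<n\le k\), the variable \(\Pi\xi_n=\hat z_n-\sum_iw_i\Pi\hat z_{n-i}\) therefore has the sign of \(\hat z_n\). So \(E|\Pi\xi_n|=E[\hat z_n\xi_n]=\nu\), and \(E|x_k|\le A\varepsilon\). Now (5) gives \(\varepsilon\le2A\varepsilon\). Hence \(\varepsilon=0\), and \(w=a\) by (6). □

## 3 Applications

**Example 1.** Let \(d=1\) and \(a>0\), and write \(p=s(a)\), \(q=s(w)\). For \(|q|\le p\), the value of \(|m_k|\) is \(p-q\) when the outputs agree and \(p+q\) when they differ. Hence \(\varepsilon=(p-q)/(1-q)\), and (12) gives
\[
G(w)=\frac{(p-q)(1-p-q)}{1-q}. \tag{21}
\]
For \(|w|>a\) the drift points toward zero.

An internally chain transitive set of a scalar Lipschitz equation with finitely many equilibria is a single equilibrium. By the averaging theorem quoted in the appendix and Lemma 5.1, \(W_k\) therefore converges almost surely to a zero of \(G\). If \(a\le M\), the limit is \(a\). If \(a>M\), Theorem 2.2(b) shows that, for all but countably many \(W_0\), the limit is the point \(w^*\) defined by
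\[
P(|y_1|\le w^*)=P(|y_1|>a).
\]
For standard Gaussian inputs, \(a=1\) is estimated as about \(0.41\), and \(a=2\) as about \(0.06\).

**Example 2.** Take the system \(a=(0.45,0.3)\) of [4], with inputs uniform on \([-B,B]\) and \(B>0.75\). Then
\[
R=\frac{0.45\,(B+0.3)}{B\,(B-0.75)} .
\]
At \(B=1.5\) this equals \(0.72\), so the convergence observed in [4] holds from every initial condition. The system is identified exactly when
\[
B\ge0.6+\sqrt{0.495}\approx1.3036,
\]
and it is missed for all smaller \(B\).

The size of the taps alone does not decide the outcome. With \(B=1\), the system \((0.55,0)\) has \(R=11/9\) and is missed. The larger system \((0.55,-0.35)\) has \(R\approx0.93\) and is identified.

**Example 3.** Let the order be arbitrary. For uniform inputs, \(\kappa=1\) and \(LA=\alpha=A/B\), so (9) reads \(2\alpha<\sqrt{1-\alpha}\). Together with Remark 1, this gives
\[
0.39B<\frac{\sqrt{17}-1}{8}\,B\le A_d\le0.5B\qquad\text{for every }d.
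\]
For standard Gaussian inputs, \(L=\sqrt{2/\pi}\) and \(\kappa=e^{A^2/2}\), and the corresponding bounds are \(0.48\le A_d\le M\approx0.6745\).

If the input is uniform and all taps are nonnegative, then \(N=1/(1-\alpha)\) and \(\beta_i\ge p_i\). Such a system is missed whenever \(\sum_ja_j+\max_ja_j>B\).

## 4 Discussion

Near the true parameter, the algorithm advances one burst at a time. The frequency of bursts is proportional to the parameter error, but their size does not shrink with it. Their effect on the drift is therefore of first order, and \(R\) compares this effect with the restoring drift. For the second order algorithm, this local comparison also decides global convergence, including at the critical value \(R=1\).

For \(d\ge3\) our answer is not complete. We have not shown that \(R\le1\) suffices for convergence, nor that \(A_d=M\). Theorem 2.2(c) reaches the constant \(M\) for uniform inputs, but it does not exclude cycles, or equilibria with \(\|w\|_1\ge B\). When the true parameter is missed, we have determined the actual limit only for \(d=1\).

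## 5 Appendix

The map \(\mathcal G\) is bounded and has a closed graph and nonempty convex values. A compact set is *invariant* if each of its points lies on a trajectory that stays in the set for all positive and negative times. The limit set of a bounded trajectory is invariant.

We use the following finite state case of Borkar's averaging theorem [2, Chapter 6]. Suppose that
\[
W_{k+1}=W_k+\mu_k\big(H(W_k,U_k)+\Delta_{k+1}\big),
\]
where \(H\) is Lipschitz in its first argument, the \(\Delta_k\) are bounded martingale differences, and the conditional law of \(U_{k+1}\) is \(T_{W_k}(U_k,\cdot)\) with \(T_w\) continuous in \(w\). Suppose also that the gains are nonincreasing, \(\sum\mu_k=\infty\), \(\sum\mu_k^2<\infty\), and \(\sup_k|W_k|<\infty\) almost surely. Then \(W_k\) almost surely converges to a compact, invariant, internally chain transitive set of the inclusion obtained by averaging \(H(w,\cdot)\) over the stationary distributions of \(T_w\).

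For (3) that inclusion is (7), and only boundedness needs to be checked. In the next two lemmas, \(v_k\) and \(m_k\) are evaluated at \(w=W_k\).

**Lemma 5.1** *For every \(d\) and \(a\), \(\sup_k|W_k|<\infty\) almost surely.*

**Proof.** Put \(C_0=d\,2^d/(1-\alpha)\). Since \(v_km_k\le|v_k|(\alpha-s(|v_k|))\), we can choose \(v_*>A\) such that
\[
v_km_k\le A(\chi_k-C_0\chi_k'),\qquad \chi_k=1_{\{|v_k|\le A\}},\quad\chi_k'=1_{\{|v_k|\ge v_*\}}. \tag{22}
\]

If \(\chi_k=1\), each value of \(\hat z_{k+1}\) has conditional probability at least \((1-\alpha)/2\). There are then two strings \((\hat z_{k+1},\dots,\hat z_{k+d})\) with different first entries, each having conditional probability at least \((1-\alpha)2^{-d}\). The differences of their regressors at times \(k+1,\dots,k+d\) form a triangular matrix with diagonal entries of modulus \(2\). Only finitely many such matrices exist, and \(|W_{k+j}-W_k|\le C\) for \(j\le d\). Hence, along one of the strings, some \(|v_{k+j}|\) is at least \(c|W_k|-C\). We can therefore choose \(r_0\) so that
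\[
E\Big[\sum_{j=1}^d\chi_{k+j}'\,\Big|\,\mathcal F_k\Big]\ge(1-\alpha)2^{-d}\chi_k\qquad\text{on }\{|W_k|\ge r_0\}. \tag{23}
\]

Let \(\omega(w)=((|w|-r_0)^+)^2\) and \(\eta_k=\mu_k(1-r_0/|W_k|)^+\). The gradient of \(\omega\) is Lipschitz, so
\[
E[\omega(W_{k+1})\mid\mathcal F_k]\le\omega(W_k)+2\eta_kv_km_k+C\mu_k^2 .
\]
By A3 and (3), \(\eta_k\le\eta_{k+j}+C\mu_k^2\) for \(j\le d\). Multiply (23) by \(\eta_k\) and sum up to a bounded stopping time \(\tau\). At most \(d\) indices beyond \(\tau-1\) appear, so
\[
E\sum_{k<\tau}\eta_k\chi_k\le C_0\,E\sum_{k<\tau}\eta_k\chi_k'+C .
\]
With (22), this gives \(E\omega(W_\tau)\le C\), uniformly in \(\tau\). Stopping at the first exit from a large ball proves the lemma. □

The next proof uses a Poisson equation correction, as in [1], and an escape estimate in the spirit of [13]. Here the drift and the variance vanish together, and both must be compared with the current error activity.

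**Lemma 5.2** *Suppose \(\ell^TG(w)\le-c|w-a|\) near \(a\). Then, almost surely on \(\{W_k\to a\}\), we have \(W_k=a\) for all large \(k\).*

**Proof.** Let \(J(U)=1_{\{\phi\ne\hat\phi\}}\), and put \(J_k=J(U_k)\) and \(\rho_k=|W_k-a|+J_k\). The set \(\{J=0\}\) is closed under \(T_a\), so \(\pi_aJ=0\) and \(\pi_wJ=O(|w-a|)\). For a sufficiently small \(c'>0\), the function
\[
F_w(U)=\ell^T\hat\phi\,\big(s(a^T\phi)-s(w^T\hat\phi)\big)+c'J(U)
\]
therefore satisfies \(\pi_wF_w\le-c|w-a|\) near \(a\).

Let \(\psi_w=\sum_{n\ge0}T_w^n(F_w-\pi_wF_w)\). Near \(a\) this function is Lipschitz in \(w\), and \(T_w\psi_w-\psi_w=\pi_wF_w-F_w\). Both \(F_a\) and \(\psi_a\) vanish on \(\{J=0\}\), so \(|\psi_w(U)|\le C(|w-a|+J(U))\).

Fix a small closed ball \(O\) about \(a\), and define
\[
Z_k=\ell^T(W_k-a)+\mu_k\psi_{W_k}(U_k).
\]
Suppose that \(k\) is large and \(W_k\in O\). Then \(|Z_k|\le C\rho_k\), \(|e_{k+1}|\le2J_{k+1}\), and \(E[J_{k+1}\mid\mathcal F_k]\le C\rho_k\). Since \(\mu_k-\mu_{k+1}=o(\mu_k^2)\),
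\[
Z_{k+1}-Z_k=\mu_k\big[\ell^T\hat\phi_ke_{k+1}+\psi_{W_k}(U_{k+1})-\psi_{W_k}(U_k)\big]+O\big(\mu_k^2(\rho_k+J_{k+1})\big).
\]
The bracket is \(O(\rho_k+J_{k+1})\), and its conditional mean is \(\pi_{W_k}F_{W_k}-c'J_k\). Writing \(\Delta Z_k=Z_{k+1}-Z_k\), we obtain
\[
E[\Delta Z_k\mid\mathcal F_k]\le-c\mu_k\rho_k,\qquad
E[(\Delta Z_k)^2\mid\mathcal F_k]\le C\mu_k^2\rho_k,\qquad|\Delta Z_k|\le C\mu_k. \tag{24}
\]

Fix a large \(n_0\). Let \(\tau\) be the first \(k\ge n_0\) with \(W_k\notin O\), and let \(\Omega_0=\{\tau=\infty,\ W_k\to a\}\). By (24) and the inequality \(e^t\le1+t+t^2\) for \(|t|\le1\), there is a \(\lambda>0\) with the following property. For every \(n\ge n_0\), the process \(\exp(\lambda Z_{k\wedge\tau}/\mu_n)\), \(k\ge n\), is a supermartingale on \(\{\tau>n\}\). It tends to \(1\) on \(\Omega_0\), so Fatou's lemma gives
\[
P(\Omega_0\mid\mathcal F_n)\le\exp(\lambda Z_n/\mu_n)\qquad\text{on }\{\tau>n\}.
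\]
By Lévy's zero–one law, the left side tends to \(1\) almost surely on \(\Omega_0\). Thus \(Y_n=Z_n/\mu_n\) is bounded below on \(\Omega_0\).

On the other hand,
\[
Y_{k+1}-Y_k=\frac{\Delta Z_k}{\mu_{k+1}}+Z_k\Big(\frac1{\mu_{k+1}}-\frac1{\mu_k}\Big).
\]
By A3, (24), and \(|Z_k|\le C\rho_k\), these increments are bounded and have conditional mean at most \(-c\rho_k\) for \(n_0\le k<\tau\). Stop at \(\tau\), or earlier if \(Y_k\) falls below a fixed level. Optional stopping shows that the sum of the \(\rho_k\) up to that time has finite expectation. Letting the level tend to \(-\infty\), we find that \(\sum\rho_k<\infty\) almost surely on \(\Omega_0\).

Only finitely many errors therefore occur on \(\Omega_0\). So \(W_k\) is eventually constant there, and the constant is \(a\). The union of the events \(\Omega_0\) over \(n_0\) is \(\{W_k\to a\}\). □

**Proof of Theorem 2.2:** (a) By Lemma 2.4, \(|w-a|\) strictly decreases along every trajectory away from \(a\). Choose a point farthest from \(a\) in a nonempty compact invariant set, and follow a trajectory through it backward within the set. This gives a contradiction unless the set is \(\{a\}\). Trajectories are bounded in forward time, so they converge to \(a\). Lemma 5.1 and the averaging theorem give \(W_k\to a\) almost surely.

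(b) By Lemmas 2.2 and 5.2, convergence to \(a\) almost surely requires \(W_k=a\) for some \(k\). By (3), \(W_k-W_0\) takes values in a countable set that depends only on the gains and on \(d\). Hence this is possible for only countably many \(W_0\).

(c) Uniqueness is Lemma 2.5. For sharpness, let \(a=(0,\dots,0,A)\) with \(B/2<A<B\), and let \(w=(0,\dots,0,B-A)\). The frozen process consists of \(d\) independent interleaved first order processes with mean zero. Thus \(G_i(w)=0\) for \(i<d\), and \(G_d(w)=0\) by (21). □

**Proof of Theorem 2.1:** Along a trajectory, at almost every time and for some stationary distribution,
\[
\dot w_\pm=2E\big[1_{\{t_k=\pm1\}}\big(\hat z_ks(a^T\phi_k)-s(w_\pm)\big)\big]. \tag{25}
\]
If \(|w_+|>A\), then \(|w_+|\) has negative derivative unless \(P(t_k=1)=0\), in which case its derivative is zero. In that exceptional case (10) forces \(s(w_-)=-1\), so \(|w_-|>A\) and \(|w_-|\) has negative derivative. The same reasoning applies with the coordinates exchanged. Hence
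\[
V_0(w)=(|w_+|-A)^++(|w_-|-A)^+
\]
strictly decreases outside \(D\). All trajectories are therefore bounded in forward time. Maximizing \(V_0\) over a compact invariant set, as in the preceding proof, shows that the set lies in \(D\).

Suppose \(R\le1\), and define on \(D\)
\[
V(w)=\begin{cases}-\delta_1,&w\in S_1,\\[1mm]
-\dfrac{\sigma(\delta_2-p_1\delta_1)}{1-\sigma p_1},&w\in S_2.\end{cases}
\]
The two expressions agree on \(S_1\cap S_2\), where \(\delta_1=\sigma\delta_2\). Thus \(V\) is continuous, and it is positive except at \(a\). By Lemma 2.3, each expression has negative derivative along \(G\) on its whole closed sector, apart from \(a\). So \(V\) strictly decreases along trajectories in \(D\setminus\{a\}\).

Maximizing \(V\) now shows that \(\{a\}\) is the only nonempty compact invariant set. Every trajectory converges to \(a\). By Lemma 5.1 and the averaging theorem, \(W_k\to a\) almost surely.

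Suppose \(R>1\). The algorithm misses \(a\) by Theorem 2.2(b). Choose \(A<A'<B\). On the square \(|w_\pm|\le A'\) the field \(G\) is continuous, and by (25) it points strictly inward on the boundary. Its winding number along the boundary is therefore one. By Lemma 2.2, on a small circle about \(a\) it takes values in an open half plane, so its winding number there is zero. Hence \(G\) has a zero between the circle and the boundary. □
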